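# On the Size of Doeblin's C-Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a Markov chain whose transition density, relative to its stationary probability, is at most $K$. A "C-set" is a set of starting points whose $n$-step distributions have a common part of mass $\epsilon$. For fixed $n\ge 3$ and fixed $0<\epsilon<1/(n-2)$, we show that the largest C-set has measure $\exp(-K^{1/(n-2)+o(1)})$ in the worst case. The examples are reversible, and at time $n$ they are already close to stationarity from every starting point. For reversible chains and even $n\ge4$, we also consider rectangles on which one of the first $n$ transition densities stays above a fixed level $\theta\in(0,1)$. In the worst case, the largest such rectangle has measure $\exp(-\Theta((\log K)^{n/(n-2)}))$.

## 1. Introduction

This paper concerns one step in the convergence proof of Diaconis and Freedman (1998) for the hit and run process. They show that a positive transition density need not be bounded away from 0 on any rectangle of positive measure (their Examples 1 and 2). The two-step density always is, and this yields a C-set (their Proposition 1 and Corollary 5). We ask how far these results can be improved: if the lower bound is prescribed, and more steps are allowed, how large a set can be guaranteed? The setting is (1).

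(1) $(\mathcal X,\mathcal B,\phi)$ is a probability space, and $p\ge0$ is jointly measurable, with $\int p(x,y)\,\phi(dy)=1$ for all $x$. The probability $\phi$ is stationary for the kernel $Q_x(dy)=p(x,y)\,\phi(dy)$.

Write $X_0,X_1,\dots$ for the stationary chain. Put $p_1=p$ and $p_{j+1}(x,y)=\int p_j(x,w)p(w,y)\,\phi(dw)$. The chain is reversible when $p$ is symmetric. Variation distance is denoted by $\|\cdot\|$. Call $C\in\mathcal B$ an *$(n,\epsilon)$-set* if there is a probability $\nu$ with

$$Q^n_x\ge\epsilon\nu\quad\text{for all }x\in C.$$

This is the local Doeblin condition for $Q^n$. A $(j,\epsilon)$-set with $j\le n$ is also an $(n,\epsilon)$-set. The letter $A$ stands for a finite positive constant, which may change from line to line. It may depend on the parameters declared fixed, but never on $K$ or on the chain. There are three main results.

**Theorem 1.** Fix $n\ge3$ and $0<\epsilon<1$, and let $r=\lceil(1-\epsilon)(n-2)\rceil$. There is an $\eta=\eta(n,\epsilon)>0$ with the following property. If (1) holds, $K\ge2$, and

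$$P\{p(X_0,X_1)>K\}\le\eta,\tag{2}$$

then there is an $(n,\epsilon)$-set $C$ with $\phi(C)\ge\exp(-AK^{1/r}\log^2K)$.

**Theorem 2.** Fix $n\ge3$. For every sufficiently large $K$, there is a chain satisfying (1), with $\mathcal X$ finite, $p$ symmetric, and $0<p\le K$, such that

(a) for every $\epsilon>0$, every $(n,\epsilon)$-set $C$ has $\phi(C)\le K\exp(-\epsilon K^{1/(n-2)}/A)$;

(b) $\|Q_x^n-\phi\|\le AK^{-1/(2n-4)}$ for every $x$.

If $\epsilon<1/(n-2)$, then $r=n-2$, and the two bounds agree up to a factor of order $\log^2K$ in the exponent. For $n=3$ this covers every $\epsilon\in(0,1)$. Part (b) shows that the C-sets are not small for want of mixing.

Instead of prescribing the mass $\epsilon$, one can prescribe the height of the density over a rectangle. For reversible chains, the answer is then of a different order.

**Theorem 3.** Fix $n\ge3$ and $0<\theta<1$.

(a) Suppose $n$ is even, (1) holds, $p$ is symmetric, and $p\le K$ with $K\ge2$. Then there are $j\le n$ and $G\in\mathcal B$ such that $p_j\ge\theta$ on $G\times G$ and

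$$\phi(G)\ge\exp\big(-A(\log K)^{n/(n-2)}\big).$$

(b) For every sufficiently large $K$, there is a chain satisfying (1), with $\mathcal X$ finite, $p$ symmetric, and $0<p\le K$, which has the following property. If $p_j\ge\theta$ on $G\times H$ for some $j\le n$, then

$$\phi(G)\phi(H)\le\exp\big(-(\log K)^{n/(n-2)}/A\big).$$

Theorem 1 is proved in section 2, and Theorem 2 in section 3. Section 4 shows that for each fixed $\epsilon$, the exponent $1/r$ is asymptotically best possible as $n\to\infty$. Theorem 3 is proved in section 5. Section 6 discusses earlier work and lists the gaps that remain.

## 2. Proof of Theorem 1

Assume (1) and (2), with $\eta$ to be chosen, and put $d=n-2$. The idea is to estimate $p_{n-1}(x,\cdot)$ from below, using $m$ independent draws from $Q_x$. Starting points that share a good sample will form the C-set. The sample size needed is governed by the ratio

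$$R=\frac{p_d(X_1,X_{d+1})}{p_{d+1}(X_0,X_{d+1})}.$$

Such ratios are well defined, since $0<p_j(X_i,X_{i+j})<\infty$ almost surely.

**Lemma 1.** Let $M\ge1$ and $T=M^{2d}K^{1/r}$. Then

$$P\{R>T\}\le\frac{r-1}{d}+\frac{2d+1}{M}+\eta.$$

Proof. For $k\ge i+2$, let $R_{ik}=p_{k-i-1}(X_{i+1},X_k)/p_{k-i}(X_i,X_k)$. We claim that for $l\ge k$,

$$E\frac1{p_{d+1}(X_0,X_{d+1})}\le1,\qquad E\frac1{R_{ik}}\le1,\qquad E\frac{R_{il}}{R_{ik}}\le1.\tag{3}$$

The first two follow by cancelling the denominator against the joint density. For the third, we may take $l>k$. Write $(x,z,w,y)$ for $(X_i,X_{i+1},X_k,X_l)$. The joint density is $p(x,z)p_{k-i-1}(z,w)p_{l-k}(w,y)$. So the expectation is at most the $\phi^4$-integral of

$$\frac{p(x,z)\,p_{l-i-1}(z,y)\cdot p_{k-i}(x,w)\,p_{l-k}(w,y)}{p_{l-i}(x,y)}$$

over $\{0<p_{l-i}(x,y)<\infty\}$. The integrations in $z$ and $w$ each produce a factor $p_{l-i}(x,y)$, and (3) follows.

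For $i=0,\dots,d-1$, let $R_i=R_{i,i+d+1}$. Each $R_i$ is distributed like $R$. By (2), (3) and Markov's inequality, outside an event of probability at most $\eta+(2d+1)/M$ we have

$$p(X_d,X_{d+1})\le K,\qquad p_{d+1}(X_0,X_{d+1})\ge1/M,\qquad 1/M\le R_i\le MR_{i,d+1}\ \text{ for all } i.$$

In that case, by telescoping,

$$\prod_{i=0}^{d-1}R_i\le M^d\prod_{i=0}^{d-1}R_{i,d+1}=M^d\,\frac{p(X_d,X_{d+1})}{p_{d+1}(X_0,X_{d+1})}\le M^{d+1}K.$$

If $r$ of the $R_i$ exceeded $T$, the product would exceed $T^rM^{-(d-1)}\ge M^{d+1}K$. So at most $r-1$ of them do. The expected number exceeding $T$ is $d\,P\{R>T\}$, and the lemma follows. QED

Next we need a lower confidence bound for a mean. It must be computed from the sample alone, so the data cannot be truncated at a level depending on $x$.

**Lemma 2.** Let $0<\delta\le1/5$, $0<\beta\le1/e$, $T\ge1$, and let $m\ge4T\delta^{-4}\log(1/\beta)$ be an integer. There is a Borel function $\ell:[0,K]^m\to[0,K]$ with the following properties. If $Y_1,\dots,Y_m$ are IID in $[0,K]$ and $EY_1\le\mu<\infty$, then

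(a) $P\{\ell(Y)>\mu\}\le\beta$;

(b) $E\,\ell(Y)\ge E[Y_1;\,Y_1\le T\mu]-4\delta\mu$.

Proof. Put $\lambda=\delta^2/T$ and

$$W(t)=\prod_{i=1}^m(1+\lambda Y_i/t)e^{-\lambda},\qquad \ell(Y)=\sup\{t>0:W(t)\ge1/\beta\},$$

with $\sup\emptyset=0$. The function $W$ is nonincreasing and $W(K)\le1$, so $\ell\le K$. The case $\mu=0$ is trivial. If $\mu>0$, then $EW(\mu)\le1$, and Markov's inequality gives (a).

For (b), let $\mu'=E[Y_1;Y_1\le T\mu]$. We may assume $\mu'\ge\delta\mu$. The variables $V_i=Y_i1\{Y_i\le T\mu\}/\mu'$ have mean 1 and are at most $T/\delta$. Put $t=\mu'/(1+3\delta)$. Since $\log(1+u)\ge u/(1+u)$ and $\lambda V_i\le\delta$,

$$\log(1+\lambda Y_i/t)\ge\frac{(1+3\delta)\lambda V_i}{1+\delta+3\delta^2}\ge(1+\delta)\lambda V_i.$$

By Chebyshev's inequality, the average of the $V_i$ is at least $1-\delta/2$, except with probability at most $4T/(\delta^3m)\le\delta$. When it is,

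$$\log W(t)\ge\lambda m\big[(1+\delta)(1-\delta/2)-1\big]\ge\lambda m\delta/4\ge\log(1/\beta),$$

so $\ell(Y)\ge t$. Hence $E\,\ell(Y)\ge(1-\delta)t\ge\mu'-4\delta\mu$. QED

Let $q=p\,1\{p\le K\}$, and define $q_j$ from $q$ as $p_j$ was defined from $p$. Then $q_j\le p_j$ and $q_j\le K$. Adjoin a point $*$ to $\mathcal X$, and set $q_j(*,\cdot)=0$. Pick $X$ from $\phi$. Given $X=x$, let $Z=(Z_1,\dots,Z_m)$ have IID coordinates, with density $q(x,\cdot)$ on $\mathcal X$ and the remaining mass at $*$.

**Lemma 3.** Suppose a measurable set of pairs $(x,z)$ is called "good," and $(X,Z)$ is good with probability at least $\tau$. Then there is a $z$ with $\phi\{x:(x,z)\text{ is good}\}\ge\tau(2K)^{-m}$.

Proof. Let $\psi$ be the average of $\phi$ and point mass at $*$. The law of $(X,Z)$ has density at most $(2K)^m$ relative to $\phi\times\psi^m$. Now use Fubini's theorem. QED

We can now prove Theorem 1.

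*Step 1. The parameters.* Define $\delta$ by $9\delta=1-\epsilon-(r-1)/d$; this is positive by the choice of $r$. Put

$$\eta=\frac\delta{n+1},\qquad M=\frac{2d+1}\delta,\qquad \beta=\frac{\delta^2}{2K^2}.$$

Take $T$ from Lemma 1, and let $m=\lceil4T\delta^{-4}\log(1/\beta)\rceil\le AK^{1/r}\log K$. By Lemma 1 and (2),

$$P\{R\le T,\text{ and }p(X_{i-1},X_i)\le K\text{ for }i=1,\dots,n\}\ge\epsilon+7\delta.\tag{4}$$

*Step 2. The estimate.* Let $\ell_z(w)=\ell\big(q_d(z_1,w),\dots,q_d(z_m,w)\big)$ and $\kappa(w)=\int q(w,y)\,\phi(dy)\le1$. Define

$$a(x,z)=\int\big[\ell_z(w)\wedge p_{n-1}(x,w)\big]\kappa(w)\,\phi(dw),$$

$$b(x,z)=\int\big[\ell_z(w)-p_{n-1}(x,w)\big]^+\phi(dw).$$

Given $X=x$, for almost every $w$, Lemma 2 applies to $Y_i=q_d(Z_i,w)$ with $\mu=p_{n-1}(x,w)$. Part (a) gives $E\,b(X,Z)\le K\beta\le\delta$. Part (b) gives

$$E\int\ell_Z\,\kappa\,d\phi\ge\iiint q(x,v)\,q_d(v,w)\,\kappa(w)\,1\{q_d(v,w)\le Tp_{n-1}(x,w)\}\,d\phi^3-4\delta.$$

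Since $q_d\le p_d$, the triple integral is at least the probability in (4). Therefore

$$E\,a(X,Z)\ge\epsilon+3\delta-E\,b(X,Z)\ge\epsilon+2\delta.$$

*Step 3. The set.* Call $(x,z)$ good if $a(x,z)\ge\epsilon+\delta$ and $b(x,z)\le\delta/K$. The first condition has probability at least $\delta$, because $a\le1$. The second fails with probability at most $K^2\beta/\delta=\delta/2$. By Lemma 3, there is a $z$ for which $C=\{x:(x,z)\text{ is good}\}$ satisfies

$$\phi(C)\ge(\delta/2)(2K)^{-m}\ge\exp(-AK^{1/r}\log^2K).$$

*Step 4. The minorization.* Let $g(y)=\int\ell_z(w)q(w,y)\,\phi(dw)$. For $x\in C$ and all $y$,

$$p_n(x,y)\ge\int p_{n-1}(x,w)q(w,y)\,\phi(dw)\ge g(y)-Kb(x,z)\ge g(y)-\delta.$$

Moreover, $\int g\,d\phi=\int\ell_z\kappa\,d\phi\ge\epsilon+\delta$. Thus $(g-\delta)^+$ is a common minorant of mass at least $\epsilon$. This completes the proof of Theorem 1.

*Remark.* Every chain satisfying (1) satisfies (2) for some $K$. That includes the hit and run process, once a $\phi$-null set of states is discarded; see section 2 of Diaconis and Freedman (1998). Its transition density is typically unbounded near the diagonal, which is the reason for allowing $\eta>0$.

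## 3. The Key Ring Construction

Fix an integer $N\ge1$ and $0<\sigma<1$. Let $D>N$ be a large prime, let $F$ be the field with $D$ elements, and put

$$\gamma(t)=(t,t^2,\dots,t^N)\in F^N.$$

The points of $F^N$ are "rooms," and the elements of $F$ are "keys." Key $t$ opens a door between rooms $c$ and $\gamma(t)-c$. A "ring" is a set of $s=\lfloor(D+1)\sigma\rfloor$ keys. We take $D$ so large that $s\ge\sigma D/2$.

A state is a pair $x=(c,S)$, where $c$ is a room and $S$ is a ring, and $\phi$ is uniform. One move goes as follows.

(i) Pick a key $t$ at random from $S$.

(ii) Go to room $c'=\gamma(t)-c$.

(iii) Pick the new ring $S'$ at random from the rings that contain $t$.

The transition density is symmetric:

$$\tilde p\big((c,S),(c',S')\big)=\frac{D^{N+1}}{s^2}\,1\{c+c'=\gamma(t)\text{ for some }t\in S\cap S'\}.\tag{5}$$

Let $\upsilon$ be the uniform distribution on rings. Let $\mu$ be the law of the random subset of $F$ that includes each key independently with chance $\sigma$. Since $s$ is a mode of the binomial distribution, $\mu\{|S|=s\}\ge1/(D+1)$. So, for any family $\mathcal A$ of rings,

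$$\upsilon(\mathcal A)\le(D+1)\,\mu(\mathcal A).\tag{6}$$

### Two preliminaries

A "word" $(t_1,\dots,t_j)$ of keys leads from room $c$ to room $(-1)^jc+\sum_i(-1)^{j-i}\gamma(t_i)$. Call the word "proper" if its keys are distinct.

**Lemma 4.** Two proper words of the same length $j\le N$ that lead from $c$ to $c'$ are rearrangements of each other.

Proof. If the words are $t$ and $u$, then

$$\sum_{i\text{ odd}}\gamma(t_i)+\sum_{i\text{ even}}\gamma(u_i)=\sum_{i\text{ odd}}\gamma(u_i)+\sum_{i\text{ even}}\gamma(t_i).$$

So two multisets of size $j$ have the same first $j$ power sums. Since $D>j$, Newton's identities show that the multisets are equal. Each $t_i$ therefore appears on the opposite side of the equation. The $t_i$ are distinct, so it must appear there as one of the $u$'s. QED

The next lemma says that a large family of rings can avoid a typical ring almost entirely.

**Lemma 5.** Let $\sigma=4^{-\Delta}$, where $\Delta$ is a positive integer. Let $\Gamma$ be a bipartite multigraph whose sides are copies of $F$, with all degrees at most $\Delta$. Write $\Gamma(S,S')$ for the number of edges from $S$ on the left to $S'$ on the right. For any nonempty family $\mathcal A$ of rings,

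$$\int\min_{S\in\mathcal A}\Gamma(S,S')\,\upsilon(dS')\le\log\frac{D+1}{\upsilon(\mathcal A)}.$$

Proof. Add edges until every degree is $\Delta$, and number the edges. Given a bit $\xi_i$ for each edge $i$, let $S(\xi)$ be the set of left vertices all of whose edges have bit 1. Define $S'(\xi)$ likewise on the right. If the bits are independent, each being 1 with chance $1/4$, then $S(\xi)$ and $S'(\xi)$ each have law $\mu$. Let $P_1$ be this law of $\xi$ conditioned on $S(\xi)\in\mathcal A$. Let $P_2$ be the same law conditioned on $|S'(\xi)|=s$.

We generate $\xi$ from $P_1$ and $\xi'$ from $P_2$, one edge at a time. Let $\pi_i$ be the $P_1$-probability that bit $i$ is 1, given the earlier bits of $\xi$. Define $\pi_i'$ in the same way from $P_2$ and $\xi'$. With independent uniform variables $U_i$ on $[0,1]$, set

$$\xi_i=1\{U_i<\pi_i\},\qquad\xi_i'=1\{U_i>1-\pi_i'\}.$$

Then $S(\xi)\in\mathcal A$, the ring $S'(\xi')$ has law $\upsilon$, and $\Gamma(S(\xi),S'(\xi'))\le\sum_i\xi_i\xi_i'$.

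Let $I(\pi)$ be the relative entropy of a $\pi$-coin with respect to a $1/4$-coin. Pinsker's inequality says that $I(\pi)\ge2(\pi-1/4)^2$. Since $v-1/2\le v^2/2$ for all real $v$, the conditional chance that $\xi_i=\xi_i'=1$ is

$$(\pi_i+\pi_i'-1)^+\le\tfrac12\big(\pi_i+\pi_i'-\tfrac12\big)^2\le\big(\pi_i-\tfrac14\big)^2+\big(\pi_i'-\tfrac14\big)^2\le\tfrac12\big[I(\pi_i)+I(\pi_i')\big].$$

By the chain rule for relative entropy,

$$E\sum_iI(\pi_i)=\log\frac1{\mu(\mathcal A)},\qquad E\sum_iI(\pi_i')=\log\frac1{\mu\{|S|=s\}}.$$

By (6), each of these is at most $\log[(D+1)/\upsilon(\mathcal A)]$. QED

### Proof of Theorem 2

Take $N=n-1$, $\Delta=N!$, and $\sigma=4^{-\Delta}$. To make the density positive, let

$$p=(1-1/D)\,\tilde p+1/D.$$

By (5), $p\le4\sigma^{-2}D^{n-2}$. For large $K$, Bertrand's postulate provides a prime $D$ with

$$4\sigma^{-2}D^{n-2}\le K\le AD^{n-2}.$$

Let $x=(c,S)$ and $y=(c',S')$. Under $\tilde p$, a given word of length $n$ is used with probability at most $s^{-n}$, and only if $t_1\in S$. Given the word, the last ring has $\upsilon$-density $(D/s)1\{t_n\in S'\}$. Since $D^n/s^{n+1}\le A/D$ and $p_n\le\tilde p_n+n/D$,

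$$p_n(x,y)\le\frac AD\Big[1+\#\{\text{words of length }n\text{ from }c\text{ to }c'\text{ with }t_1\in S,\ t_n\in S'\}\Big].\tag{7}$$

Let $\Gamma_{cc'}$ have one edge from $t_1$ to $t_n$ for each proper word of length $n$ leading from $c$ to $c'$. Once $t_1$ is given, the rest of the word is a proper word of length $N$ between two given rooms. The same is true once $t_n$ is given. By Lemma 4, all degrees in $\Gamma_{cc'}$ are at most $\Delta$.

Let $B_{cc'}$ count the improper words of length $n$ from $c$ to $c'$. There are at most $n^2D^{n-1}$ improper words in all, and there are $D^{n-1}$ rooms. So the average of $B_{cc'}$ over $c'$ is at most $n^2$.

Now let $C$ be a nonempty $(n,\epsilon)$-set. Choose a room $c$ for which $\mathcal A=\{S:(c,S)\in C\}$ has $\upsilon(\mathcal A)\ge\phi(C)$. By (7) and Lemma 5,

$$\begin{aligned}
\epsilon&\le\int\min_{x\in C}p_n(x,y)\,\phi(dy)\\
&\le\frac AD\cdot\frac1{D^{N}}\sum_{c'}\Big[1+B_{cc'}+\int\min_{S\in\mathcal A}\Gamma_{cc'}(S,S')\,\upsilon(dS')\Big]\\
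&\le\frac AD\log\frac{D+1}{\phi(C)}.
\end{aligned}\tag{8}$$

Since $D+1\le K$ and $D\ge K^{1/(n-2)}/A$, this proves (a). For (b) we need a spectral estimate.

**Lemma 6.** On functions of mean 0 in $L^2(\phi)$, the norm of $Q$ is at most $AD^{-1/2}$.

Proof. It suffices to treat the self-adjoint operator $\tilde Q$ with density $\tilde p$. Let $f$ be real, with mean 0 and norm 1. Let $g(c,t)$ be the average of $f(c,S)$ over the rings containing $t$. In a stationary move, $(c,t)$ is uniform. Given $(c,t)$, the old and new rings are independent, and each is uniform among the rings containing $t$. Therefore

$$\langle f,\tilde Qf\rangle=E\big[g(c,t)\,g(\gamma(t)-c,t)\big].$$

Write $g(c,t)=g_0(c)+g_1(c,t)$, where $g_0$ is the average of $g$ over $t$. Then $g_0$ has mean 0 and norm at most 1. By the Cauchy–Schwarz inequality and the variance bound for sampling without replacement,

$$\|g_1\|_2^2=E[g\,g_1]=E\Big[f(c,S)\,\frac1s\sum_{t\in S}g_1(c,t)\Big]\le\frac{\|g_1\|_2}{\sqrt s}.$$

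The map $(c,t)\mapsto(\gamma(t)-c,t)$ is a bijection. So the three terms involving $g_1$ contribute at most $3/\sqrt s$ in absolute value.

In terms of Fourier coefficients on $F^N$, the remaining term is

$$\sum_{a\ne0}\hat g_0(a)^2\,\frac1D\sum_{t\in F}e^{2\pi i\,a\cdot\gamma(t)/D}.$$

Weil's bound states that $|\sum_te^{2\pi ih(t)/D}|\le(\deg h-1)\sqrt D$ for a polynomial $h$ over $F$ with $1\le\deg h<D$ (Lidl and Niederreiter, 1997, Theorem 5.38). Hence this term is at most $N/\sqrt D$ in absolute value. QED

By symmetry, $p_n(x,\cdot)-1=Q^{n-1}\big(p(x,\cdot)-1\big)$. Also $\|p(x,\cdot)-1\|_2^2\le K\le AD^{n-2}$. Thus

$$\|Q_x^n-\phi\|\le\|p_n(x,\cdot)-1\|_2\le AD^{(n-2)/2}D^{-(n-1)/2}=AD^{-1/2}.$$

This completes the proof of Theorem 2.

*Remarks.*

(i) Inequality (8) also holds for $n=2$. Then $p\le17$ for all large $D$. So with two steps, no positive size can be guaranteed in terms of $K$ and $\epsilon$, once $K\ge17$. In graph-theoretic form, this phenomenon is known; see section 6.

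(ii) By symmetry and the Cauchy–Schwarz inequality, $p_{2n}(x,y)\ge(1-\|Q_x^n-Q_y^n\|)^2$. So at time $2n$, the whole state space is a C-set with $\epsilon$ near 1.

(iii) Identify the states with equal subintervals of $[0,1]$. Then $p$ becomes a positive, bounded density on the unit square, and the successive draws of its Gibbs sampler move according to $Q$.

## 4. More on the key ring

For fixed $\epsilon$ and large $n$, the exponent in Theorem 1 is about $1/[(1-\epsilon)n]$, while that in Theorem 2 is about $1/n$. The first is the right one.

**Example 1.** Fix $0<\epsilon<1$ and $\zeta>0$. Fix $n$ sufficiently large, and let $N=\lceil(1-\epsilon+\zeta)n\rceil$. For every sufficiently large $K$, there is a chain satisfying (1), with $p$ symmetric and $p\le K$, whose $(n,\epsilon)$-sets all have $\phi(C)\le\exp(-K^{1/N}/A)$.

Construction. Choose $\alpha$ with $\max(0,\epsilon-\zeta)<\alpha<\epsilon$. Let $\beta$ be the chance that a binomial variable with parameters $n$ and $1-\alpha$ exceeds $N$. By the law of large numbers, $\alpha+2\beta<\epsilon$ for large $n$.

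Use the key ring with this $N$ and $\sigma=1/2$, so $s=(D+1)/2$. Take $K^{1/N}/2\le D\le K^{1/N}$. With probability $1-\alpha$, the chain moves as in section 3. With probability $\alpha$ it "rests": it keeps its room, and draws a new ring from $\upsilon$. The density is symmetric and at most $D^N\le K$.

Let $C$ be a nonempty $(n,\epsilon)$-set, and choose $c$ and $\mathcal A$ as in section 3. A "blocker" is a set of at most $N^2$ keys that meets every ring in $\mathcal A$. Take a maximal collection of disjoint blockers. Say there are $k$ of them, with union $U$. By (6) and independence under $\mu$,

$$\phi(C)\le(D+1)\big(1-2^{-N^2}\big)^k.\tag{9}$$

Given $y=(c',S')$, let $T_y$ be the set of keys occurring in proper words of length at most $N$ from $c$ to $c'$. By Lemma 4, $|T_y|\le N^2$. By maximality, $T_y-U$ is not a blocker, so some $S_y\in\mathcal A$ misses it. Starting from $(c,S_y)$, the chain can therefore be at $y$ after $n$ steps only if one of the following occurs:

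- the first step is a rest;
- there are more than $N$ moves;
- some key is used twice;
- the first step uses a key in $U$.

Compare this chain with a reference chain, started in room $c$ with a ring drawn from $\upsilon$. A "history" records the rests, the keys used, and the states at times $1,\dots,n$. A history that begins with a rest has the same probability for both chains. Any other history has at most $D/s\le2$ times its reference probability. The four events above have reference probabilities at most $\alpha$, $\beta$, $n^2/D$ and $|U|/D$. Summing over $y$ gives

$$\epsilon\le\sum_yQ^n_{(c,S_y)}\{y\}\le\alpha+2\beta+\frac{2n^2+2N^2k}{D}.$$

So $k\ge D/A$ for large $D$, and (9) gives the result.

## 5. Proof of Theorem 3

For part (a), assume that $p$ is symmetric and $p\le K$. We sample from $Q_x$ again, but now estimate the mean of a bounded function.

**Lemma 7.** Let $j\ge2$, $h\ge0$ and $\tau>0$. Let $f$ be measurable on $\mathcal X^2$, with $0\le f\le1$ and $\tau f\le p_j$. Suppose

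$$E\big[f(X_0,X_j);\ p_{j-1}(X_1,X_j)\le e^h\big]\ge a.$$

Let $\lambda>0$ and $0<\delta\le1/2$. Put $B=h+\log(2/\delta)$ and $m=\lceil B/(\lambda\delta)\rceil$. Then there is a set $G$ with $\phi(G)\ge(\delta/2)(2K)^{-m}$ and

$$p_{2j}\ge\tau\,\frac{\lambda}{e^\lambda-1}\,(a-2\delta)\quad\text{on }G\times G.$$

Proof. Take $(X,Z)$ as in Lemma 3; here $q=p$, and $*$ does not occur. Let $b=p_{j-1}1\{p_{j-1}\le e^h\}$, and put

$$f_x(w)=\int p(x,v)f(v,w)\,\phi(dv),\qquad \bar f_z(w)=\frac1m\sum_{i=1}^mf(z_i,w),$$

$$u_{xz}=\lambda\bar f_z-(e^\lambda-1)f_x.$$

Call $(x,z)$ good if

$$\int e^{mu_{xz}}\,d\phi\le2/\delta\qquad\text{and}\qquad\int\bar f_z(w)\,b(x,w)\,\phi(dw)\ge a-\delta.$$

Since $e^{\lambda f}\le1+(e^\lambda-1)f$, we have $E\,e^{mu_{XZ}(w)}\le1$ for each $w$. So the first condition fails with probability at most $\delta/2$. The integral in the second condition lies in $[0,1]$. By symmetry of $p$, its mean is the expectation in the hypothesis, with $Z_i$, $X$, $w$ in the roles of $X_0$, $X_1$, $X_j$. So the second condition has probability at least $\delta$. Lemma 3 gives a $z$ for which $G=\{x:(x,z)\text{ is good}\}$ has the stated measure.

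Let $x,y\in G$. Use the inequality $v\le B-1+e^{v-B}$, noting that $B\ge1$, $b\le e^h$, and $\int b(y,w)\,\phi(dw)\le1$. The first condition for $x$ gives

$$m\int u_{xz}(w)\,b(y,w)\,\phi(dw)\le B-1+e^{h-B}(2/\delta)=B\le m\lambda\delta.$$

With the second condition for $y$, this yields

$$(e^\lambda-1)\int f_x(w)\,b(y,w)\,\phi(dw)\ge\lambda(a-2\delta).$$

Finally, split the $2j$ steps as $1+j+(j-1)$. By symmetry, $p_{2j}(x,y)\ge\tau\int f_x(w)b(y,w)\,\phi(dw)$. QED

### Proof of part (a)

We may assume $K$ is large, at the cost of increasing $A$. Write $n=2k$ and $L=\log K$. Put

$$\omega=L^{1/(k-1)},\qquad h_j=L/\omega^{j-1},\qquad\pi_j=P\{p_j(X_0,X_j)>e^{h_j}\}$$

for $j=1,\dots,k-1$. Then $\pi_1=0$, $h_{k-1}=\omega$, and $L\omega=L^{n/(n-2)}$. So it is enough to obtain the level $\theta$ from Lemma 7, with some $j\le k$ and $m\le A\omega$. Let $\eta=(1-\theta)/8$.

*Case 1: $\pi_{k-1}\le\eta$.* Take $j=k$, $h=\omega$, $\tau=2$, and $f=(p_k\wedge2)/2$. Since $v(v\wedge2)\ge2v-1$ for $v\ge0$,

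$$E f(X_0,X_k)=\tfrac12\iint p_k\,(p_k\wedge2)\,d\phi^2\ge\tfrac12.$$

So we may take $a=1/2-\eta$. With $\lambda=\delta=\eta$, we have $m\le A\omega$. Since $\lambda/(e^\lambda-1)\ge1-\lambda$, the level obtained is at least $(1-\eta)(1-6\eta)\ge\theta$.

*Case 2: $\pi_{k-1}>\eta$.* Now $\pi_j-\pi_{j-1}\ge\eta/k$ for some $j$ with $2\le j\le k-1$. Take

$$h=h_{j-1},\qquad\tau=e^{h_j},\qquad f=1\{p_j>\tau\}.$$

By stationarity, the expectation in Lemma 7 is at least $\pi_j-\pi_{j-1}$, so we may take $a=\eta/k$. Put $\delta=a/4$ and $\lambda=h_j$. Then $m\le A\omega$, because $h_{j-1}/h_j=\omega$. The level obtained is at least $h_ja/2\ge\omega\eta/(2k)$, which exceeds 1 for large $K$. QED

### Proof of part (b)

Fix $B$ so large that $2^n\exp(-B^{(n-2)/2}/2)<\theta$. With $L=\log K$, let

$$N=\lfloor L^{n/(n-2)}/B\rfloor,\qquad\rho=\sqrt{L/N}.$$

For large $K$ we have $\rho<1$. Also, $\rho^nN=L^{n/2}N^{-(n-2)/2}\ge B^{(n-2)/2}$.

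Let $\phi$ be uniform on $\{-1,1\}^N$, and let

$$u_\rho(x,y)=\prod_{i=1}^N(1+\rho x_iy_i).$$

This is a positive, symmetric transition density. Its $j$-step density is $u_{\rho^j}(x,y)\le\exp(\rho^j\,x\cdot y)$.

We now truncate. The integral $\tau=\int\big(u_\rho(x,y)\wedge(K/2)\big)\,\phi(dy)$ does not depend on $x$. We have $\int u_\rho(x,y)^2\phi(dy)=(1+\rho^2)^N\le K$, and $(v-K/2)^+\le v^2/(2K)$ for all $v$. Hence $\tau\ge1/2$. Put $p=(u_\rho\wedge(K/2))/\tau$. Then $p$ is symmetric, (1) holds, $0<p\le K$, and $p\le2u_\rho$.

If $j\le n$ and $x\cdot y\le-N/2$, then

$$p_j(x,y)\le2^n\exp(-\rho^nN/2)<\theta.$$

So if $p_j\ge\theta$ on a nonempty rectangle $G\times H$, the Hamming distance between $G$ and $-H$ exceeds $N/4$.

The bounded differences inequality (McDiarmid, 1989) says that a function on the cube which is 1-Lipschitz for Hamming distance exceeds its mean by $t\ge0$ or more with probability at most $e^{-2t^2/N}$. Apply it to the distance from $G$, and to the negative of that distance. If the mean distance is $v$, then

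$$\phi(G)\phi(H)\le\exp\Big(-\frac2N\Big[v^2+\big((N/4-v)^+\big)^2\Big]\Big)\le e^{-N/16}.$$

This completes the proof of Theorem 3.

## 6. Literature Review

C-sets are now usually called "small sets." For their existence, see Jain and Jamison (1967) and Orey (1971). The contrast between one step and two appears in Diaconis and Freedman (1998), and again in Kendall and Montana (2002). These results are qualitative. Roberts and Rosenthal (2001) distinguish a common minorant from pairwise overlap, and Theorem 2 shows how far apart the two can be. Qin and Hobert (2021) study a different limitation, namely the convergence rates obtainable from one-step drift and minorization.

The closest quantitative results come from graph theory; Fox and Sudakov (2011) give a survey. Kostochka and Sudakov (2003) construct dense graphs in which every set of linear size contains two vertices with few common neighbors. This is the two-step phenomenon in Remark (i) of section 3.

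For three steps, there is the path lemma of Sudakov, Szemerédi and Vu (2005), which builds on Gowers (1998). For random walk on a regular graph of density $1/K$, it gives $p_3\ge2^{-12}K^{-2}$ on a rectangle whose sides have measure at least $1/(8K)$; see Lemma 5.2 in the survey. Thus C-sets of polynomial size exist when $\epsilon$ is polynomially small. By Theorem 2, polynomial size can force $\epsilon$ to be $O(K^{-1/(n-2)}\log K)$. We know of no earlier determination of the exponents in Theorems 1–3.

The proofs borrow several ideas.

- Grouping points by a shared random sample is the method of Croot and Sisask (2010), developed by Sanders (2012) and by Schoen and Sisask (2016). The case $n=4$ of Theorem 3(a) is essentially their argument, moved from groups to kernels. The exponents below 2, for $n\ge6$, require the choice among time scales made in section 5.
- Lemma 1 is a pointwise relative of the monotonicity of entropy increments, as in Kaimanovich and Vershik (1983).
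- The confidence bound in Lemma 2 is of the kind studied by Catoni (2012) and by Waudby-Smith and Ramdas (2024).
- The rooms and doors form a variant of the graphs of Wenger (1991), and Lemma 5 uses the coupling method of Marton (1986).
- The example in Theorem 3(b) adapts the concentration examples of Ruzsa (1991), Kostochka and Sudakov (2003), and Wolf (2010).

Some gaps remain. Theorems 1 and 2 differ by a factor $\log^2K$ in the exponent. For fixed $n\ge4$ and $1/(n-2)\le\epsilon<1$, we have only bounds on the power of $K$. Theorem 3(a) does not cover odd $n$, and for $n\ge6$ it does not assert that $j=n$. Finally, our examples are finite chains, and we do not claim that hit and run in Euclidean space can behave as badly.
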